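# Sharp convergence orders of the Lagrange-Newton method for optimal control problems with mixed and first order state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrange-Newton method (LNM) is studied for optimal control of nonlinear ODEs with mixed control-state constraints and first order pure state constraints. The optimal control is assumed continuous, and linear independence, Legendre-Clebsch and coercivity conditions are imposed. Nothing is assumed about the structure of the active sets. For data of class $C^{s,1}$, $s\ge2$, the method is shown to converge locally with R-order at least $(4s+1)/(2s+1)$. For $s=2$ this raises the known order $5/3$ to $9/5$. Examples show that, for each $s$, no larger order is valid for the whole class. For analytic data the convergence is quadratic in the uniform norm.

**Keywords**

Lagrange-Newton method, sequential quadratic programming, optimal control, state constraints, order of convergence, monotonicity formula.

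## 1 INTRODUCTION

The Lagrange-Newton method (LNM) replaces an optimization problem by a sequence of linear-quadratic problems, obtained by linearizing its Kuhn-Tucker system. For control problems without pure state constraints, local quadratic convergence follows from **strong regularity** (see Robinson (1980), Alt, Malanowski (1993), Dontchev et al. (1995)). Recent results for such problems are given in Casas, Mateos (2025) and Feng, Zhang (2026).

With pure state constraints, Lipschitz stability is in general available only in $L^2$. The **two-norm approach** returns to $L^\infty$ through the inequality $\|e\|_\infty\le C\|e\|_2^{2/3}$ for small, uniformly Lipschitz functions. In this way Alt, Malanowski (1995) and, for mixed constraints and general boundary conditions, Malanowski (1996) obtained superlinear convergence. Theorem 33 of the latter paper states that the errors satisfy
$$\|e_{k+1}\|_2\le C\|e_k\|_2^{5/3},\qquad \|e_{k+1}\|_\infty\le C\|e_k\|_\infty^{4/3},$$
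for data of class $C^{2,1}$ and starting points in a compact set of Lipschitz functions.

The exponent $2/3$ also appears in the stability theory of Dontchev, Hager (1998). The second order condition has since been weakened (Malanowski (2007)), and better $L^\infty$ estimates are known under assumptions on the contact set (Dontchev, Hager (1998), Bonnans, Hermant (2008)). Without such assumptions we know of no published order above $5/3$.

This paper determines the best order valid for the class of Malanowski (1996). We say that the **R-order** is at least $q$ if the errors are bounded by $C\vartheta^{q^k}$ with some $\vartheta<1$. Under assumptions (II.1)-(II.6) of Section 3 we prove the following.

- For $C^{2,1}$ data, the R-order is at least $9/5$ in both norms, and the one-step exponent $4/3$ can be replaced by $8/5$. The starting point need only be close to the solution in $L^\infty$.
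- For $C^{s,1}$ data these numbers become $(4s+1)/(2s+1)$ and $4s/(2s+1)$. Neither can be increased for the class as a whole.
- For analytic data the convergence is Q-quadratic in $L^\infty$.

The iterates cannot be expected to be smoother than Lipschitz. We show instead that, on short intervals, they are very close to piecewise polynomials with a **bounded number of pieces**. Section 2 proves this for an abstract complementarity system. Section 3 derives the convergence theorem, and Section 4 contains the examples.

## 2 AN ABSTRACT COMPLEMENTARITY SYSTEM

Let $I,J$ be disjoint finite sets. Let $G$ be a symmetric matrix indexed by $I\cup J$, with eigenvalues between two fixed positive numbers. Unless stated otherwise, the constants $c,C>0$ in this section depend only on these numbers and on the number of indices. Relations between measurable functions hold almost everywhere, and osc denotes essential oscillation.

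Bounded functions $\zeta=(\kappa,\mu)$ and $z=(\sigma,-\dot y)$ on a bounded open interval $K$, with values in $\mathbf R^I\times\mathbf R^J$, form an **$\varepsilon$-solution with data $P$** if:

(I.1) $\kappa\ge0$, $\sigma\ge0$ and $\langle\kappa,\sigma\rangle=0$.

(I.2) For $j\in J$, the function $y_j\ge0$ is Lipschitz, $\mu_j$ is nondecreasing, and $y_j\,d\mu_j=0$.

(I.3) $|z(t)-G\zeta(t)-P(t)|\le\varepsilon$.

This class is invariant under rescaling of time and amplitude, and under adding a constant to $\mu$, which changes $P$ by a constant. It is also invariant under time reversal combined with a change of sign of the $J$-components. Differences of pairs satisfying (I.1) obey $\langle\Delta\kappa,\Delta\sigma\rangle\le0$.

An interval is called **$N$-simple** if, for some index $j$, either $\zeta_j$ is constant on it or $|z_j|\le N\varepsilon$ on it. The index $j$ can then be **eliminated**. In the first case $\zeta_j$ is absorbed into $P$. In the second case the $j$th row of (I.3) is solved for $\zeta_j$. The remaining components form a $C(N+1)\varepsilon$-solution whose matrix is a principal submatrix or a Schur complement of $G$, so the eigenvalue bounds persist.

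We will use the chain rule $d\Phi(\mu)=\langle\overline{\nabla\Phi},d\mu\rangle$ for $\Phi\in C^1$ and $\mu$ of bounded variation. Here $\overline{\nabla\Phi}(t)$ is the mean of $\nabla\Phi$ over the segment $[\mu(t-),\mu(t+)]$ (Theorem 3.96 in Ambrosio et al. (2000)).

The first lemma is a form of the regularity theorem of Hager (1979) that tolerates bounded measurable errors.

**LEMMA 2.1** *Every $\varepsilon$-solution satisfies* $\operatorname{osc}\zeta+\operatorname{osc}z\le C(\varepsilon+\operatorname{osc}P)$.

*Proof.* Enlarging $\varepsilon$, we may take $P$ constant. Put
$$\Phi(\mu)=\min_{\kappa\ge0}\{\tfrac12\langle\zeta,G\zeta\rangle+\langle P,\zeta\rangle\}.$$
This function is strongly convex, and the minimizer $\kappa(\mu)$ is Lipschitz. The $J$-part of $G(\kappa(\mu),\mu)+P$ is $\nabla\Phi(\mu)$, and its $I$-part is complementary to $\kappa(\mu)$. Hence (I.1) and (I.3) give
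$$\kappa=\kappa(\mu)+O(\varepsilon),\qquad-\dot y=\nabla\Phi(\mu)+O(\varepsilon).\tag{1}$$

If $y_j(t)=0$, then $y_j\ge0$ implies $\partial_j\Phi(\mu(t+))\le C\varepsilon$ and $\partial_j\Phi(\mu(t-))\ge-C\varepsilon$. Only such components can jump at $t$. By strong convexity the jump of $\mu$ is therefore $O(\varepsilon)$, and
$$|\partial_j\Phi|\le C\varepsilon\ \text{ on }[\mu(t-),\mu(t+)]\quad\text{whenever }y_j(t)=0.\tag{2}$$

Let $K=(a,b)$, $m(t)=|\mu(t-)-\mu(a+)|$ and $m(a)=0$. By (2) and the chain rule,
$$|\Phi(\mu(t-))-\Phi(\mu(a+))|\le C\varepsilon\, m(t).$$
For nonconstant $\mu_j$ let $t_j=\inf\operatorname{supp}d\mu_j$. By (2), $|\partial_j\Phi(\mu(a+))|\le C(\varepsilon+m(t_j))$. Strong convexity at $\mu(a+)$ now yields
$$m(t)\le C\big(\varepsilon+\max\{m(t_j):t_j<t\}\big),$$
where an empty maximum is zero. Applying this at the points $t_j$ in increasing order, and then at $b$, we get $m(b)\le C\varepsilon$. The rest follows from (1) and (I.3). □

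Suppose that an interval is not $N$-simple. Then each $\kappa_i$ and each $\sigma_i$ vanishes on a subset of positive measure. Each $y_j$ has an interior zero, so that $\operatorname{ess\,inf}z_j\le0\le\operatorname{ess\,sup}z_j$. By Lemma 2.1,
$$|z|+|\kappa|\le C_1(\varepsilon+\operatorname{osc}P)\quad\text{on every interval that is not $N$-simple},\tag{3}$$
with $C_1$ independent of $N$.

**LEMMA 2.2** *Let two scalar pairs $(\mu,y)$ and $(\mu',y')$ satisfy (I.2) on a closed interval $[a,b]$, with atoms at the ends allowed. Then their differences satisfy*
$$-\int_a^b\Delta\mu\,\Delta\dot y\,dt\le\Delta\mu(a-)\Delta y(a)-\Delta\mu(b+)\Delta y(b),\tag{4}$$
$$-\int_a^b\Delta\mu\,\Delta\dot y\,dt\le\big(|\Delta\mu(a-)|+|\Delta\mu(b+)|\big)\int_a^b|\Delta\dot y|\,dt.\tag{5}$$

*Proof.* We have $\Delta y\,d\Delta\mu=-y\,d\mu'-y'd\mu\le0$, so integration by parts gives (4). If $\Delta y$ has a zero, then $|\Delta y|\le\int|\Delta\dot y|$ and (5) follows from (4). Otherwise one of $y,y'$ is positive throughout, and its multiplier is constant. Then $\Delta\mu$ is monotone, hence bounded by its end values, and (5) holds again. □

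The next lemma shows that a state constraint with a steadily growing multiplier stays active, up to the error $\varepsilon$.

**LEMMA 2.3** *Let $\zeta^*=(0,\nu)$ with $\nu\ge0$, $\nu\ne0$, and let $S=\{j:\nu_j>0\}$. There is $L=L(\nu)$ with the following property. If an $\varepsilon$-solution on $(a,b)$ has Lipschitz data with $|\dot P+G\zeta^*|\le L^{-2}$, and if $|z_S|\le m$, then $|z_S|\le L\varepsilon$ on $(a+2Lm,\,b-2Lm)$.*

*Proof.* Constants may depend on $\nu$. It suffices to prove the following step and iterate it: if $m\ge L\varepsilon$ and $|z_S|\le m$ for $|t-t_0|<Lm$, then $|z_S|\le m/2$ near $t_0$. After rescaling, $t_0=0$ and $m=1$. With $\hat\zeta=\zeta-t\zeta^*$ we have
$$z=G\hat\zeta+P(0)+O(1/L)\quad\text{on }(-L,L).$$

Eliminating $S$ leaves an $O(1)$-solution with constant data. By Lemma 2.1 and the rows in $S$, $\operatorname{osc}\hat\zeta\le C$. For $j\in S$, the function $\mu_j$ is therefore nonconstant on every interval of a certain fixed length, and $y_j$ vanishes somewhere in each of them. Hence $y_j\le C$.

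Fix $0<\tau<2$. We compare $(\zeta,z)$ with $(\zeta(\cdot+\tau)-\tau\zeta^*,z(\cdot+\tau))$, which also satisfies (I.1) and (I.2). The difference $\Delta\zeta=\hat\zeta(\cdot+\tau)-\hat\zeta$ is bounded, and $\Delta z=G\Delta\zeta+O(1/L)$. Thus
$$c|\Delta\zeta|^2\le-\langle\Delta\mu,\Delta\dot y\rangle+CL^{-2}.\tag{6}$$
Integrate over $(-L/2,L/2)$. The terms with $j\in S$ are bounded above by (4). For $j\in J\setminus S$ we have $\Delta\mu_j\ge0$ and $\int\Delta\mu_j\le2\operatorname{osc}\mu_j\le C$. So $\int|\Delta\zeta|^2\le C$.

Consequently there is $R\in(1,L/2)$ such that $\pm R$ are continuity points of $\Delta\mu$ and
$$R\big(|\Delta\mu(R)|^2+|\Delta\mu(-R)|^2\big)\le C/\log L.$$
By (5) and (6), $\int_{-R}^R|\Delta\zeta|^2\le C/\log L$. Integration in $\tau$ gives
$$\int_{-1}^1\int_{-1}^1|\hat\zeta(t)-\hat\zeta(t')|^2\,dt\,dt'\le C/\log L.$$

By Lemma 2.1, the oscillation of $\hat\zeta$ on intervals of length $h$ is at most $C(h+1/L)$. Together these bounds show that the oscillations of $\hat\zeta$ and $z$ on $(-1,1)$ tend to zero, uniformly, as $L\to\infty$. For large $L$ and $j\in S$, $\mu_j$ is then nonconstant on $(-1,1)$, so $y_j$ has a zero there. This gives $|z_j|\le\operatorname{osc}z_j$, and hence $|z_S|\le1/2$ on $(-1,1)$. □

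We now treat data close to a power of $t$. The proof adapts the idea of the monotonicity formula of Weiss (1999) for the obstacle problem.

**LEMMA 2.4** *For every integer $a\ge1$ and every $C_0$ there is $N$ with the following property. Let $0<r<R$, $\eta(t)=r/t+t/R$ and $|\hat P|=1$. Let an $\varepsilon$-solution on $(0,R)$, with $\varepsilon\ge0$ and Lipschitz data, satisfy $\mu(0+)=0$ and*
$$|\zeta|+|z|\le C_0\max(t,r)^a\quad\text{on }(0,R),$$
$$\varepsilon+|P-t^a\hat P|+t\,|\dot P-at^{a-1}\hat P|\le C_0\,\eta(t)\,t^a\quad\text{on }(r,R).$$
*If $r\le r_0<\dots<r_N\le R$ and $r_{i+1}\ge2r_i$, then some $(r_i,r_{i+1})$ is $N$-simple.*

*Proof.* Constants may depend on $a$ and $C_0$.

*Step 1: an integral bound.* Let $\Phi$ be the function of Lemma 2.1 for the data $\hat P$. The function for the data $t^a\hat P$ is $t^{2a}\Phi(\cdot/t^a)$. Put $\bar\mu=\mu/t^a$ and $W=\langle y,\mu\rangle\ge0$. Apply (1) and (2) on short intervals around each $t\in(r,R)$. The chain rule and (I.2) give
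$$d\Phi(\bar\mu)=-a\langle\nabla\Phi(\bar\mu),\bar\mu\rangle\frac{dt}t+O(\eta)\,t^{-a}|d\mu|,$$
$$\dot W=\langle\dot y,\mu\rangle=-t^{2a}\big(\langle\nabla\Phi(\bar\mu),\bar\mu\rangle+O(\eta)\big).$$

The function $\Phi(\bar\mu)$ is bounded, and $\int_r^R\eta\,dt/t\le2$. Summation over dyadic intervals gives $\int_r^R\eta\,t^{-a}|d\mu|\le C$. Hence $|\int_r^Rt^{-2a-1}\dot W\,dt|\le C$. Since $W(0+)=0$, we also have $W\le Ct^{2a+1}$ on $[r,R]$. Integration by parts yields
$$\int_r^RW\,t^{-2a-2}\,dt\le C.\tag{7}$$

*Step 2: approach to a homogeneous solution.* Suppose that there is a counterexample for every $N$. Along a subsequence, $G$ and $\hat P$ converge to some $G_\infty$ and $\hat P_\infty$. Below, $o(1)$ refers to $N\to\infty$. By (7) we can choose $i\in[N/3,2N/3]$ so that the integral in (7), taken over $(r_i/4,4r_{i+1})$, is $o(1)$. On this interval $\eta=o(1)$ too.

We claim that $\zeta_jz_j=o(t^{2a})$ uniformly on $K'=(r_i/2,2r_{i+1})$. For $j\in I$ the product is zero. If the claim fails for some $j\in J$, then along a subsequence there are points $t$ at which both $\mu_j$ and $|z_j|$ exceed $\gamma t^a$, with $\gamma>0$ fixed. By Lemma 2.1, both exceed $\gamma t^a/2$ on $(t-ht,t+ht)$ for some fixed $h<1/2$, and $z_j$ keeps its sign there. Then $y_j\ge\gamma ht^{a+1}/2$ on one half of this interval. This contradicts the choice of $i$.

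It follows that $(\zeta,z)/t^a$ is, on $K'$, uniformly $o(1)$-close to the set
$$\{(\zeta^*,z^*):\ z^*=G_\infty\zeta^*+\hat P_\infty,\ \ \zeta_j^*z_j^*=0\text{ for all }j\}.$$
This set is finite, because principal submatrices of $G_\infty$ are invertible. By Lemma 2.1, the oscillation of $(\zeta,z)/t^a$ on sufficiently short intervals is $o(1)$, so the nearest point of the set is the same throughout $K'$. Along a further subsequence,
$$(\zeta,z)/t^a=(\zeta^*,z^*)+o(1)\quad\text{on }K'.$$

*Step 3: the interval is simple.* If some $z_j^*\ne0$, then $z_j$ has a strict sign on $K'$. For $j\in I$ this gives $\kappa_j=0$. For $j\in J$ it makes $y_j$ strictly monotone, hence positive on $K'$, so $\mu_j$ is constant. If some $\kappa_j^*>0$, then $\sigma_j=0$ on $K'$.

In the remaining case $z^*=0$ and $\zeta^*=(0,\nu)$ with $\nu\ge0$. Since $G_\infty\zeta^*=-\hat P_\infty$, we have $\nu\neq0$. Given $t_0\in(r_i,r_{i+1})$, divide time by $t_0$ and amplitudes by $at_0^a$. On $(1/2,2)$ we then have $z=o(1)$ and $\dot P=-t^{a-1}G\zeta^*+o(1)$, uniformly in $t_0$. For large $N$, Lemma 2.3 applies on a fixed neighborhood of $1$. In the original variables it gives $|z_S|\le L(\nu)\varepsilon$ near $t_0$, and hence on all of $(r_i,r_{i+1})$.

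In every case $(r_i,r_{i+1})$ is $N$-simple for large $N$, a contradiction. □

Let $V$ be a finite-dimensional space of functions analytic on a compact interval $K_0$, containing the constants. The main example is the space of polynomials of bounded degree. There are $n$ and $C$, depending on $V$, such that for all $P\in V$, all $t_0\in K_0$ and all intervals $K\subset K_0$,
$$\max_{K_0}|P^{(n+1)}|\le C\sum_{b=1}^n|P^{(b)}(t_0)|,\qquad\sup_K|P|^2\le\frac C{|K|}\int_K|P|^2.\tag{8}$$
Indeed, for each $t_0$ the sum is a norm on $V$ modulo constants once $n$ is large. This persists near $t_0$, and compactness gives the first bound. By that bound, on a short interval $P$ differs from its Taylor polynomial by a small fraction of the maximum of that polynomial. The second bound follows for short intervals by equivalence of norms on polynomials, and for the others by compactness.

**THEOREM 2.5** *There is $N$, depending only on $V$, the eigenvalue bounds and the number of indices, with the following property. Let $(\zeta,z)$ be an $\varepsilon$-solution on $K\subset K_0$, with $\varepsilon>0$ and with the components of $P$ in $V$. Then $K$ splits into at most $N$ intervals, on each of which every component of $\zeta$ is within $N\varepsilon$ of an element of $V$.*

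*Proof.* Elimination keeps the components of the data in $V$. By induction on the number of indices, it therefore suffices to split $K$ into boundedly many $N_1$-simple intervals. The number $N_1\ge2C_1$ will be fixed below, and "simple" means $N_1$-simple.

By (3), $\operatorname{osc}P>\varepsilon$ on every nonsimple interval, so all sufficiently short intervals are simple. Starting from the left end $s_0$ of $K$, let $(s_i,s_{i+1})$ be the longest simple interval beginning at $s_i$. This process ends after finitely many steps. Any two of the points $s_0,s_2,s_4,\dots$ bound a nonsimple interval. We have to bound the number of these points.

Suppose that there are at least $2^{4M+1}$ of them. Bisect their convex hull, keep the more populated half, and repeat this $4M$ times in all. Let $t_0$ be a surviving point. At stages $0,2,\dots,4M$ select the point farthest from $t_0$. Successive distances decrease at least by the factor $2$, and $M+1$ of the selected points lie on one side of $t_0$. After a translation and possibly a time reversal, $t_0=0$ and these points are $0<r_0<\dots<r_M$, with $r_{i+1}\ge2r_i$.

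Normalize $\mu(0+)=0$. Let $P_b$ be the Taylor coefficients of $P$ at $0$, and put $\phi(t)=\max_{1\le b\le n}|P_b|t^b$. By (8), the Taylor remainder and $t$ times its derivative are $O(t\phi(t))$. For $t\ge r_0$ the interval $(0,t)$ is nonsimple. So (3), Lemma 2.1 and (I.3) give
$$\varepsilon+|P(0)|\le C\phi(r_0),\qquad|\zeta|+|z|\le C\phi(t)\ \text{ on }(0,t).$$

The largest exponent attaining $\phi(t)$ is nondecreasing in $t$. Hence one exponent $a$ attains it on an interval $[r,R]$ spanned by at least $M/n$ consecutive points $r_i$. On this interval, the terms with $b<a$ are at most $\phi(t)r/t$, and those with $b>a$ are at most $\phi(t)t/R$. Also $\phi(r_0)\le\phi(t)r/t$.

After division by $|P_a|$, the hypotheses of Lemma 2.4 thus hold with a constant $C_0$ independent of $N_1$ and $M$. Take $N_1$ at least as large as the numbers supplied by that lemma for $a=1,\dots,n$. Since no $(r_i,r_{i+1})$ is simple, $M/n\le N_1$. □

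**REMARK 2.6** The passage from boundedly many exceptional scales at each point to a global bound is borrowed from quantitative stratification (Cheeger, Naber (2013)). Bounds on the number of switchings of exact solutions are known in other settings, for instance for piecewise analytic vector fields (Sussmann (1982)), piecewise affine systems (Shen (2014)) and geodesics with an analytic obstacle (Albrecht, Berg (1991)). For (LNM) it is essential that Theorem 2.5 admits arbitrary bounded measurable errors.

## 3 OPTIMAL CONTROL PROBLEM

Consider the following problem for $(x,u)\in W^{1,\infty}(0,T;\mathbf R^n)\times L^\infty(0,T;\mathbf R^m)$:
$$\text{(O)}\qquad\begin{aligned}&\text{minimize }F(x,u)=\int_0^Tf^0(x,u)\,dt+g(x(0),x(T))\\&\text{subject to }\ \dot x=f(x,u),\quad\xi(x(0),x(T))=0,\quad\theta(x,u)\le0,\quad v(x)\le0.\end{aligned}$$
The functions $\xi,\theta,v$ are vector valued. With $\mathcal H=f^0+\langle p,f\rangle+\langle\kappa,\theta\rangle$, the Lagrangian is
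$$\mathcal L(w)=g+\langle\rho,\xi\rangle-\langle\mu_0,v(x(0))\rangle+\int_0^T\big(\mathcal H-\langle p,\dot x\rangle-\langle\mu,v_x(x)\dot x\rangle\big)dt.$$
Here $w=(x,u,p,\rho,\kappa,\mu_0,\mu)$ ranges over the space $X$ in which $p,\kappa,\mu\in L^\infty$. We extend $\mu$ by $\mu_0$ for $t<0$ and by $0$ for $t>T$. If the extension is nondecreasing, the two terms containing $v$ add up to $\int_{[0,T]}\langle v(x),d\mu\rangle$.

Write $w(t)=(x,\dot x,u,p,\kappa,\mu)(t)$ and $w_b=(x(0),x(T),\rho,\mu_0)$, and put
$$\|w\|_i=\|w(\cdot)\|_{L^i}+|w_b|,\qquad i=2,\infty.$$
The Lagrangian has the form $\int_0^T\Lambda(w(t))\,dt+\Lambda_b(w_b)$. Let $\Psi(w)=(\nabla\Lambda(w(\cdot)),\nabla\Lambda_b(w_b))$. Pairs of this type are normed in the same way, and their components are labelled by the corresponding variables.

For such a pair $\psi$ put $q=-\psi_{\dot x}$, $\sigma=-\psi_\kappa$ and $y(t)=\psi_{\mu_0}+\int_0^t\psi_\mu$. We say that $w$ **solves** $\mathrm{KT}(\psi)$ if
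$$\psi_p=0,\quad\psi_\rho=0,\quad\psi_u=0,\quad\dot q=-\psi_x,\quad q(0)=-\psi_{x(0)},\quad q(T)=\psi_{x(T)},$$
and (I.1), (I.2) hold on $[0,T]$, including the atoms of $d\mu$ at the ends. The Kuhn-Tucker points of (O) are the solutions $w$ of $\mathrm{KT}(\Psi(w))$. The method reads:

(LNM) Given $w_k$, find a solution $w_{k+1}$ of $\mathrm{KT}\big(\Psi(w_k)+\Psi'(w_k)(w_{k+1}-w_k)\big)$.

This is the Kuhn-Tucker system of the usual subproblem, formed with the Hessian of $\mathcal L$ and the linearized constraints of (O).

We assume:

(II.1) (O) has a Kuhn-Tucker point $\tilde w\in X$ with $\tilde u$ continuous.

(II.2) For some integer $s\ge2$, the **data** $f^0,g,f,\xi,\theta,v,v_x$ are of class $C^{s,1}$, that is, they have locally Lipschitz derivatives of order $s$.

(II.3) For each $t\in[0,T]$, the rows $\theta_u^i$ and $v_x^jf_u$ of the constraints active at $t$ are linearly independent.

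(II.4) The gradients of the active constraints are linearly independent, in the following sense. Let $(p,\rho,\kappa,\mu_0,\mu)$ be square integrable multipliers of arbitrary sign for which the $(x,u)$-derivative of $\mathcal L-F$ vanishes at $(\tilde x,\tilde u)$. If $\kappa_i=0$ where $\theta^i$ is inactive, and the extended $\mu_j$ is locally constant off the contact set of $v^j$, then all these multipliers are zero.

The function $\tilde q=\tilde p+v_x^*\tilde\mu$ is Lipschitz. Near any $t$, the inactive components of $\tilde\kappa$ and $\tilde\mu$ are constant. By (II.3), the equation $\mathcal H_u=0$ expresses the other components through continuous functions. So $\tilde w(\cdot)$ has a continuous representative on $[0,T]$, which is used in the last two assumptions.

(II.5) For each $t\in[0,T]$, $\mathcal H_{uu}$ is positive definite on the common kernel of the rows $\theta_u^i$ with $\tilde\kappa_i(t)>0$.

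(II.6) For some $\bar\alpha>0$, the $(x,u)$-Hessian of $\mathcal L$ at $\tilde w$ is $L^2$-coercive on the variations in $W^{1,2}\times L^2$ that satisfy the homogeneous linearized state equation and boundary conditions, and $\theta^i_x\Delta x+\theta_u^i\Delta u=0$ wherever $\tilde\kappa_i>\bar\alpha$.

**REMARK 3.1** For $s=2$ this is the setting of Malanowski (1996). There (II.4) is phrased as a controllability condition, from which linear independence of the active gradients is inferred. We take the independence itself as the hypothesis. Like the uniqueness of multipliers asserted there, it excludes a fixed endpoint on the boundary of the state constraints. The Lagrangian of that paper contains $v_xf$ in place of $v_x\dot x$. This changes the adjoint variable but not conditions (II.5) and (II.6).

We first bring the optimality system locally to the form of Section 2. Let $\alpha>0$. By continuity and compactness, $[0,T]$ splits into finitely many closed intervals $K$, called **cells**, with index sets $E_K\subset I_K$ and $J_K$ such that on $K$:

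(a) $\tilde\kappa_i>0$ for $i\in E_K$, and $\tilde\kappa_i\le\bar\alpha$ for $i\notin E_K$;

(b) $\tilde\sigma_i,\tilde y_j\le\alpha$ for $i\in I_K$, $j\in J_K$, while the other $\tilde\sigma_i,\tilde y_j$ are positive;

(c) the rows in (II.3) indexed by $I_K,J_K$ are independent, and $\mathcal H_{uu}$ is positive definite on the kernel of the rows indexed by $E_K$.

Put $\omega(t)=(w(t),q(t),\sigma(t),\dot y(t))$ and
$$\mathcal A(\omega)=\big(f-\dot x,\ \mathcal H_u,\ q-p-v_x^*\mu,\ \theta+\sigma,\ v_x\dot x+\dot y\big).$$
If $w$ solves the perturbed system $\mathrm{KT}(\Psi(w)+r)$, then
$$|\mathcal A(\omega(t))|\le|r(t)|,\qquad|\dot q(t)+\Lambda_x(w(t))|\le|r(t)|.\tag{9}$$
Both $\mathcal A$ and $\Lambda_x$ are of class $C^{s-1,1}$. On a cell we write
$$\zeta=(\kappa_i,\mu_j),\quad z=(\sigma_i,-\dot y_j)\quad(i\in I_K\setminus E_K,\ j\in J_K),\qquad\chi=\big(x,q,(\mu_j)_{j\notin J_K}\big).$$

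**LEMMA 3.2** *Let $t\in K$ and let $\omega_0$ be close to $\tilde\omega(t)$. Consider increments with $\Delta\sigma_i=0$ for $i\in E_K$ and $\Delta\kappa_i=0$ for $i\notin I_K$. On these, the map $\Delta\omega\mapsto(\Delta\zeta,\Delta\chi,\mathcal A'(\omega_0)\Delta\omega)$ is an isomorphism with uniformly bounded inverse. Moreover,*
$$\Delta z=G\Delta\zeta+\mathcal M\big(\Delta\chi,\mathcal A'(\omega_0)\Delta\omega\big),$$
*where $\mathcal M$ is linear and $G=G(\omega_0)$ is symmetric and uniformly positive definite.*

*Proof.* The two spaces have equal dimensions. Let $\Delta\chi=0$ and $\mathcal A'(\omega_0)\Delta\omega=0$. Then $\Delta p=-v_x^*\Delta\mu$ and $\Delta\dot x=f_u\Delta u$. Let $\Theta$ have the rows $\theta_u^i$, $i\in E_K$. Let $\mathcal N$ have the rows $-\theta^i_u$ and $v_x^jf_u$ corresponding to $\zeta$. Then
$$\mathcal H_{uu}\Delta u+\Theta^*\Delta\kappa_{E_K}=\mathcal N^*\Delta\zeta,\qquad\Theta\Delta u=0,\qquad\Delta z=\mathcal N\Delta u.$$
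By (c), $\Delta\zeta$ determines $\Delta u$ and $\Delta\kappa_{E_K}$, and hence $\Delta\omega$. If the columns of $Q$ form a basis of $\ker\Theta$, then
$$G=\mathcal NQ(Q^*\mathcal H_{uu}Q)^{-1}Q^*\mathcal N^*,$$
and $\mathcal NQ$ has full row rank by (c). Uniformity follows from compactness. □

Next we consider the **accessory system** $\mathrm{KT}\big(\Psi(\tilde w)+\Psi'(\tilde w)(w-\tilde w)+r\big)$. The $L^2$ part of the following lemma is standard (cf. Alt, Malanowski (1995), Dontchev, Hager (1998)). Lemma 2.1 removes the need for Lipschitz perturbations.

**LEMMA 3.3** *There are $\delta>0$ and a map $\mathcal S$ from bounded perturbations to $X$ such that:*

(i) *$\mathcal S(0)=\tilde w$ and $\|\mathcal S(r)-\mathcal S(r')\|_2\le C\|r-r'\|_2$;*

(ii) *$\|\mathcal S(r)-\tilde w\|_\infty\to0$ as $\|r\|_\infty\to0$;*

(iii) *if $\|r\|_\infty\le\delta$ and $\|w-\tilde w\|_\infty\le\delta$, then $w$ solves the accessory system exactly when $w=\mathcal S(r)$.*

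*Proof.* The accessory system is the Kuhn-Tucker system of a linear-quadratic problem in which $r$ perturbs the linear term of the cost and the right-hand sides. Modify this problem on each cell: impose the constraints in $E_K$ as equalities, and drop those outside $I_K,J_K$. Pose it in $W^{1,2}\times L^2$. The $j$th state constraint takes values in $W^{1,2}(U_j)$, where $U_j$ is the union of the cells with $j\in J_K$.

We claim that the constraint operator $D$ is onto if $\alpha$ is small. By (c), a feedback control gives prescribed values to the residual of the state equation, the retained mixed constraints and the time derivatives of the retained state constraints. So the range of $D$ has finite codimension and is closed. Fix one partition. For small $\alpha$, (b) shows that the annihilator of the range lies in the finite-dimensional annihilator belonging to this fixed partition. If it were nontrivial along a sequence $\alpha\to0$, a limit of unit elements would contradict (II.4). We fix $\alpha$ with $D$ onto.

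A right inverse of $D$ moves the perturbation into the linear term of the cost. By (a) and (II.6), the cost is strongly convex on the feasible set. Hence the modified problem has a unique solution, which is Lipschitz in $r$. Since $D$ is onto, the multipliers exist, are unique and are Lipschitz too. This defines $\mathcal S(r)$ and proves (i). The multiplier of a state constraint is a positive functional, hence a measure, so $\mu$ is nondecreasing and bounded.

Let $\Delta$ denote the difference between $\mathcal S(r)$ and $\tilde w$. By (i) and the linearized form of (9), $|\Delta\chi|\le C\|r\|_2$ on each cell. Lemma 3.2 gives
$$\Delta z=G(\tilde\omega(t))\Delta\zeta+O(\|r\|_\infty).$$
Since $\langle\Delta\kappa,\Delta\sigma\rangle\le0$, we get $|\Delta\zeta|\le C(|\Delta\mu|+\|r\|_\infty)$. Thus $\mathcal S(r)\in X$.

Now freeze $G$ and $\tilde\omega$ on a subinterval of length $h$. By Lemma 2.1,
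$$\|\Delta\zeta\|_\infty\le Ch^{-1/2}\|r\|_2+o_h(1)(1+\|\Delta\zeta\|_\infty)+C\|r\|_\infty,$$
where $o_h(1)\to0$ as $h\to0$, independently of $r$. With Lemma 3.2 this proves (ii). By (a) and (b), the modification does not affect Kuhn-Tucker points that are uniformly close to $\tilde w$, which gives (iii). □

From now on $\delta$ is decreased whenever necessary. If $w$ solves $\mathrm{KT}(\Psi(w)+r)$ with $\|w-\tilde w\|_\infty\le\delta$ and $\|r\|_\infty\le\delta$, we call it a **nearby solution**. Inside each cell it satisfies $\sigma_i=0$ for $i\in E_K$, $\kappa_i=0$ for $i\notin I_K$, and $d\mu_j=0$ for $j\notin J_K$.

**LEMMA 3.4** *There are $h_0>0$ and $N$ with the following property. For every nearby solution and every interval of length $h\le h_0$ in a cell, $\omega$ is within $N(h^s+\|r\|_\infty)$ of a piecewise polynomial with at most $N$ pieces and degree at most $N$.*

*Proof.* Put $\varepsilon=\|r\|_\infty$. Let $\omega_0$ be the value of $\omega$ at a Lebesgue point of the interval, and put
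$$\mathcal R(\omega)=\mathcal A(\omega_0)+\mathcal A'(\omega_0)(\omega-\omega_0)-\mathcal A(\omega).$$
By (9) and Lemma 3.2, $\omega-\omega_0$ is a linear function of $(\zeta-\zeta_0,\chi-\chi_0,\mathcal R(\omega))$ up to $O(\varepsilon)$, and
$$z=G\zeta+(z_0-G\zeta_0)+\mathcal M(\chi-\chi_0,\mathcal R(\omega))+O(\varepsilon).\tag{10}$$
We prove the assertion with $h^i$ in place of $h^s$, for $i=1,\dots,s$.

The number $m=\operatorname{ess\,sup}|\omega-\omega_0|$ is small, because $\tilde\omega$ is continuous and $h_0,\delta$ are small. Since $\dot\chi$ is bounded, Lemma 2.1 and (10) give $m\le C(h+\varepsilon+m^2)$. So $m\le C(h+\varepsilon)$, which is the case $i=1$.

Suppose that $\omega=\pi+O(h^i+\varepsilon)$, with $i<s$ and $\pi$ piecewise polynomial. On a ball of radius $C(h+\varepsilon)$ about $\omega_0$, the map $\mathcal R$ has Lipschitz constant $O(h+\varepsilon)$. On the same ball, $\mathcal R$ and $\Lambda_x$ differ from their Taylor polynomials of degree $s-1$ by $O(h^s+\varepsilon)$.

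On each piece of $\pi$, therefore, $\mathcal R(\omega)$ is a polynomial up to $O(h^{i+1}+\varepsilon)$. By (9), $\dot\chi$ is a polynomial up to $O(h^i+\varepsilon)$, so $\chi$ is one up to $O(h^{i+1}+\varepsilon)$. By (10), $(\zeta,z)$ is a $C(h^{i+1}+\varepsilon)$-solution on this piece, with polynomial data of bounded degree. Theorem 2.5 gives the required approximation of $\zeta$, and hence of $\omega$. □

**LEMMA 3.5** *If the data are analytic, then $[0,T]$ splits into finitely many closed intervals on which $\tilde\omega$ is analytic.*

*Proof.* By compactness and time reversal, it suffices to prove analyticity on a closed right neighborhood of a given point. We call this point $0$ and omit tildes. By Lemma 3.2 and the inverse function theorem, $\omega$ is locally an analytic function of $(\chi,\zeta)$. Thus
$$z=Z(\chi,\zeta),\qquad\dot\chi=B(\chi,\zeta),$$
where $Z,B$ are analytic and $G=Z_\zeta(\chi(0),\zeta(0))$ is symmetric and positive definite.

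We use induction on the number of indices in such a system. With no indices it is an analytic ODE. If some $(0,h)$ is $0$-simple, an index can be eliminated, by substitution or by the implicit function theorem, and the form of the system is preserved. It remains to exclude that no $(0,h)$ is $0$-simple.

In that case $z(0)=0$ and $\kappa(0)=0$ by continuity, and we normalize $\mu(0+)=0$. The pair $(\zeta,z)$ is a $0$-solution with data $P=Z(\chi,\zeta)-G\zeta$. Since $Z_\zeta-G$ is small near $0$, Lemma 2.1 shows that $\zeta$ is Lipschitz there. It also shows that $M(t)=\operatorname{ess\,sup}_{(0,t)}|\dot\zeta|$ is at most $C\operatorname{ess\,sup}_{(0,t)}|\dot P|$.

Let $\dot\chi^0=B(\chi^0,0)$ with $\chi^0(0)=\chi(0)$, and put $P^0=Z(\chi^0,0)$. This function is analytic and $P^0(0)=0$. Gronwall's lemma gives $|\chi-\chi^0|+|\zeta|\le CtM(t)$. Since $Z_\zeta-G=O(t)$, we get $|\dot P-\dot P^0|\le CtM(t)$. Hence $M(t)\le C\sup_{(0,t)}|\dot P^0|$ for small $t$.

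If $P^0\equiv0$, then $\zeta\equiv0$, which is excluded. Otherwise $P^0=t^aP_a+O(t^{a+1})$ with $P_a\ne0$. Then $|\zeta|+|z|\le Ct^a$ and $\dot P=at^{a-1}P_a+O(t^a)$. So Lemma 2.4 applies with $\varepsilon=0$, a fixed $R$, and every $r<R$, with the same $C_0$.

On the other hand, for each $h$ the interval $(h',h)$ is not $0$-simple once $h'$ is small, since otherwise $(0,h)$ would be. This produces arbitrarily long chains of nonsimple intervals with $r_{i+1}\ge2r_i$, contradicting Lemma 2.4. □

We can now replace the exponent $2/3$ of the two-norm approach by
$$\vartheta_s=\frac{2s}{2s+1}.$$

**PROPOSITION 3.6** *For every nearby solution, $e=w-\tilde w$ satisfies*
$$\|e\|_\infty\le C\big(\|e\|_2^{\vartheta_s}+\|r\|_\infty\big).\tag{11}$$
*For analytic data, (11) holds with $\vartheta_s$ replaced by $1$.*

*Proof.* Assume $e\ne0$. Put $\varepsilon=\|e\|_2+\|r\|_\infty$ and $\Delta\omega=\omega-\tilde\omega$. By (9), $|\Delta\chi|\le C\varepsilon$ on each cell. Since $\Delta\omega$ is small, Lemma 3.2 gives
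$$|\Delta\omega|\le C(|\Delta\zeta|+\varepsilon),\qquad\Delta z=G(\tilde\omega(t))\Delta\zeta+O(\varepsilon+|\Delta\omega|^2).\tag{12}$$
Multiply the second relation by $\Delta\zeta$. Using $\Delta\kappa_i\Delta\sigma_i\le0$, and $|\Delta\mu_j|\le C\varepsilon$ for $j\notin J_K$, we obtain on all of $(0,T)$
$$c|\Delta\omega|^2\le-\langle\Delta\mu,\Delta\dot y\rangle+C\varepsilon^2.$$
In particular $|\Delta\omega|\le C(|\Delta\mu|+\varepsilon)$. By (5), for $0\le a<b\le T$,
$$\frac1{b-a}\int_a^b|\Delta\omega|^2dt\le C\big(|\Delta\mu(a-)|+|\Delta\mu(b+)|+\varepsilon\big)^2.\tag{13}$$

Let $h\le1$ and $\beta\ge\varepsilon$. Suppose that, on every interval of length at most $4h$, $\Delta\mu$ is within $C\beta$ of a function with boundedly many pieces, whose components lie in one of finitely many fixed spaces $V$. We claim that
$$\|\Delta\omega\|_\infty\le C\beta',\qquad\beta'=\beta+h^{-1/2}\|e\|_2,\tag{14}$$
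with $C$ independent of $h$.

Fix $t$. If $t\ge2h$, choose a continuity point $a\in(t-2h,t-h)$ with $|\Delta\mu(a)|\le\beta'$. Otherwise take $a=0$, where $|\Delta\mu(0-)|\le\|e\|_2$. Choose $b$ to the right of $t$ in the same way, recalling that $\Delta\mu(T+)=0$.

The longest piece in $(a,b)$ occupies a fixed fraction of this interval. By (13) and the second bound in (8), $|\Delta\mu|\le C\beta'$ on that piece. The at most two remaining intervals have fewer pieces, and the outer limits of $\Delta\mu$ at their ends are bounded by $C\beta'$. Repeating the argument boundedly many times bounds $\Delta\mu$ on $(a,b)$. This proves (14).

Lemma 3.4, applied to $w$ and to $\tilde w$, allows $\beta=h^s+\varepsilon$ for small $h$. The choice $h=\|e\|_2^{2/(2s+1)}$ gives (11).

For analytic data, subdivide the cells according to Lemma 3.5. On each part let $V$ be spanned by the constants and the components of $\tilde\omega$. Freeze $G$ on a subinterval of length at most $4h$. By (12), $(\zeta,z)$ is a $C\beta$-solution with data $\tilde z-G\tilde\zeta$, where
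$$\beta=\varepsilon+(h+\delta)\|\Delta\omega\|_\infty.$$
By Theorem 2.5, (14) holds with this $\beta$. For fixed small $h$ and $\delta$, the term containing $\|\Delta\omega\|_\infty$ is absorbed into the left-hand side. □

**THEOREM 3.7** *Let (II.1)-(II.6) hold. There are $\delta\ge\delta_0>0$ and $C$ such that, for every $w_1\in X$ with $\|w_1-\tilde w\|_\infty\le\delta_0$, (LNM) generates a unique sequence in the ball $\|w-\tilde w\|_\infty\le\delta$. This sequence converges to $\tilde w$. With $e_k=w_k-\tilde w$ and $d_k=\|e_k\|_\infty+\|e_k\|_2^{\vartheta_s}$,*
$$d_{k+1}\le C\,d_k^{\frac{4s+1}{2s+1}},\qquad\|e_{k+1}\|_\infty\le C\|e_k\|_\infty^{\frac{4s}{2s+1}}.\tag{15}$$
*In particular, the R-order is at least $(4s+1)/(2s+1)$ in both norms. For $s=2$ the exponents in (15) are $9/5$ and $8/5$. If the data are analytic, then*
$$\|e_{k+1}\|_\infty\le C\|e_k\|_\infty^2.$$

*Proof.* Let $\|e_k\|_\infty\le\delta_0$ and put
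$$\ell(w)=\Psi(w_k)+\Psi'(w_k)(w-w_k)-\Psi(\tilde w)-\Psi'(\tilde w)(w-\tilde w).$$
For $i=2,\infty$, this affine map has Lipschitz constant at most $C\|e_k\|_\infty$ in $\|\cdot\|_i$, and $\|\ell(\tilde w)\|_i\le C\|e_k\|_\infty\|e_k\|_i$.

By Lemma 3.3, for small $\delta_0$ the map $\mathcal S\circ\ell$ sends the ball $\|w-\tilde w\|_\infty\le\delta$ into itself. It is a contraction in $\|\cdot\|_2$, in which this ball is complete. Its fixed point is the unique iterate $w_{k+1}$ in the ball, and
$$\|e_{k+1}\|_2\le C\|e_k\|_\infty\|e_k\|_2.\tag{16}$$

The point $w_{k+1}$ also solves $\mathrm{KT}(\Psi(w_{k+1})+r)$ with $\|r\|_\infty\le C\|w_{k+1}-w_k\|_\infty^2$. For small $\delta$, Proposition 3.6 gives, after absorbing $\|e_{k+1}\|_\infty^2$,
$$\|e_{k+1}\|_\infty\le C\big(\|e_{k+1}\|_2^{\vartheta_s}+\|e_k\|_\infty^2\big).\tag{17}$$
By (16), $\|e_{k+1}\|_2^{\vartheta_s}$ is bounded both by $Cd_k^{1+\vartheta_s}$ and by $C\|e_k\|_\infty^{2\vartheta_s}$. This proves (15).

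For small $\delta_0$ we get $\|e_{k+1}\|_\infty\le\frac12\|e_k\|_\infty$, so the iteration continues and converges. The R-order follows by iterating the first inequality in (15). For analytic data, (17) holds with exponent $1$, and (16) gives quadratic convergence. □

## 4 SHARPNESS OF THE ORDERS

We construct problems in which the control bounds switch infinitely often near $t=0$. Each switching amplifies the error in the multipliers of two state constraints.

Fix $s\ge2$ and $0<\varrho<1/(2s)$. Put $\beta=1-s\varrho\in(\frac12,1)$ and $\lambda=4^\beta\in(2,4)$. Let $\psi$ be smooth, compactly supported and equal to $1$ on $[-1,1]$. Define
$$a(\tau)=\tau^s\sin\big(\pi\log_4(1/\tau)\big),\qquad D(\tau,u)=a(\tau)\,u\,\psi(u/\tau)\quad(\tau>0),$$
and $D=0$ for $\tau\le0$. The function $D$ is smooth off the origin and satisfies $D(4\tau,4u)=-4^{s+1}D(\tau,u)$. Hence $D\in C^{s,1}$, $D_u=O(\tau^s)$ and $D_{uu}=O(\tau^{s-1})$. For $|u|\le\tau$ we have $D_u=a(\tau)$ and $D_{uu}=0$.

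Choose $T=4^{-n_0}<1/2$ so that $|D_{uu}|\le1/2$ for $\tau\le T$. Put $k_0=2(1-2/\lambda)>0$. Since $4/\lambda<2$, there is $\gamma>0$ with
$$(4/\lambda)(k_0+2\gamma^2)\le2k_0-2\gamma^2.\tag{18}$$
Let $b_1=-b_2=(1,-2)$ and $b_3=-b_4=(-2,1)$. Let $\varsigma_1=\varsigma_2=1$ and $\varsigma_3=\varsigma_4=-1$. With states $(\tau,x)\in\mathbf R\times\mathbf R^2$ and controls $(u,\hat u)\in\mathbf R^4\times\mathbf R^2$, consider
$$\text{(E)}\quad\begin{aligned}&\text{minimize }\sum_{j=1}^2\big(x_j(0)+\tfrac12x_j(0)^2\big)+\int_0^T\Big[\sum_{i=1}^4\big(\tfrac12u_i^2-\varsigma_iD(\tau,u_i)\big)+\sum_{j=1}^2\big(\tfrac12\hat u_j^2-\tfrac13\hat u_j^3\big)\Big]dt\\&\text{subject to }\ \dot\tau=1,\quad\tau(0)=0,\quad\dot x=\sum_iu_ib_i+\gamma\hat u,\quad u\ge0,\quad x\ge0.\end{aligned}$$
Reversing time turns the endpoint cost into a terminal cost, as in Malanowski (1996).

The point $x=0$, $\hat u=0$, $u_i=(\varsigma_ia)_+$ is feasible and locally minimizes each term of the cost. Its multipliers include $\kappa_i=(\varsigma_ia)_-$, $\mu=0$ and $\mu_0=(-1,-1)$. The adjoint of $x$ is zero.

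Condition (II.3) holds because $\gamma>0$. In (II.4), the equations for $\hat u$ and $u$ force the adjoint of $x$ and $\kappa$ to vanish, and the adjoint equations then make the other multipliers zero. The control Hessian of $\mathcal H$ is the identity. On the variations in (II.6), the Hessian of $\mathcal L$ equals $|\Delta x(0)|^2+\|\Delta u\|_2^2+\|\Delta\hat u\|_2^2$. Thus (II.1)-(II.6) hold.

**THEOREM 4.1** *For (E), let $w_1$ be obtained from $\tilde w$ by adding a sufficiently small positive constant to $\hat u_1$. Then the sequence of Theorem 3.7 satisfies, for all $k$,*
$$\|e_2\|_\infty\ge c\|e_1\|_\infty^{\frac2{1+\varrho}},\qquad\|e_{k+1}\|_\infty\ge c\|e_k\|_\infty^{\frac{2+\varrho}{1+\varrho}},\qquad\|e_k\|_2\ge c\|e_k\|_\infty^{1+\frac1{2s}},$$
*with $c>0$ independent of $k$ and $w_1$. Since $\varrho$ can be arbitrarily close to $1/(2s)$, neither the R-order nor the exponents in (15) can be increased for the class of problems satisfying (II.1)-(II.6).*

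*Proof.* Put $E=\|e_k\|_\infty$ and $E'=\|e_{k+1}\|_\infty\le E/2$. Components of $w_k$ carry the superscript $k$, and those of $w_{k+1}$ carry none. All iterates have $\tau=t$.

*Step 1: the subproblem.* The function $\nu=-\mu$ is nonnegative and nonincreasing on $(0,T)$, and the adjoint of $x$ equals $-\nu$. Since $\mu_0$ is close to $(-1,-1)$, both components of $d\mu$ have an atom at $0$. So $x(0)=0$, and hence $\mu_0=(-1,-1)$. Stationarity in the controls gives
$$u_i-\kappa_i=\varsigma_ia+\langle b_i,\nu\rangle+O(E^2),\qquad\hat u_j=\frac{\gamma\nu_j-(\hat u_j^k)^2}{1-2\hat u_j^k}.\tag{19}$$
The error term vanishes for $t>2E$, where $|u_i^k|<t$. For $t\le2E$ its bound follows from those on $a$, $D_u$ and $D_{uu}$.

Put $m=\max_j\nu_j(0+)$ and $M=m+E^2\le E$. By (19) and complementarity, the errors in $u,\kappa,\hat u$ are $O(M)$. The linearized state and adjoint equations then give
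$$m\le E'\le CM,\qquad\Big|\sum_iu_ib_i\Big|\le CM.\tag{20}$$

*Step 2: a weighted inequality.* Let $K_n=(4^{-n-1},4^{-n})$. Let $N$ be the largest integer with $4^{-N-1}\ge2M^{1/s}$, and note that $M^{1/s}\ge E$. Put $j(n)=1$ and $b=b_1$ for even $n$. Put $j(n)=2$ and $b=b_3$ for odd $n$.

On $K_n$ the function $a$ has the sign $(-1)^n$. For $n_0\le n\le N$, (19) therefore yields
$$\sum_iu_ib_i=2\langle b,\nu\rangle b\quad\text{on }K_n\cap\{|a|\ge2m\}.$$
The rest of $K_n$ has measure at most $Cm4^{n(s-1)}$.

Define $\varphi$ on these $K_n$ by $\varphi_{j(n)}=\lambda^n$ and $\varphi_{j(n+1)}=\lambda^{n-1}$. Continue it as a constant to the left of $K_N$. Both components are positive and nonincreasing. Since $x\ge0$ and $x(0)=0$, integration by parts gives $\int_0^T\langle\varphi,\dot x\rangle\,dt\ge0$.

Put
$$A_n=\lambda^n\int_{K_n}\nu_{j(n)}\,dt,\qquad B_n=\lambda^n\int_{K_n}\nu_{j(n+1)}\,dt.$$
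By (20), the exceptional parts of the $K_n$ and the interval $(0,4^{-N-1})$ contribute errors bounded by
$$CM\sum_{n\le N}\lambda^nm4^{n(s-1)}+CM(\lambda/4)^N\le CM(\lambda/4)^N.$$
By (19), $\hat u_j\le2\gamma\nu_j-\frac12(\hat u_j^k)^2$. We obtain
$$\frac\gamma2\int_0^T\sum_j\varphi_j(\hat u_j^k)^2dt\le\sum_{n=n_0}^N\big[(k_0+2\gamma^2)A_n-(2k_0-2\gamma^2)B_n\big]+CM(\lambda/4)^N.$$

Monotonicity of $\nu$ gives $A_n\le(4/\lambda)B_{n+1}$. By (18), the sum is thus at most $CA_N\le CM(\lambda/4)^N$. Moreover $(\lambda/4)^N\le CM^\varrho$ and $\varphi_j(t)\ge c\max(t,M^{1/s})^{-\beta}$. Hence
$$\int_0^T\max(t,M^{1/s})^{-\beta}\,|\hat u^k|^2\,dt\le CM^{1+\varrho}.\tag{21}$$

*Step 3: induction.* We show that, for a fixed $c_0\in(0,1)$,
$$|\hat u^k|\ge c_0\|e_k\|_\infty\quad\text{on }\big(0,\,c_0\|e_k\|_\infty^{1/s}\big).\tag{22}$$
This holds for $k=1$. If it holds for $k$, then (21) gives
$$M\ge cE^{(2+\varrho)/(1+\varrho)}.$$
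The exponent is less than $2$. So $E^2/M$ is arbitrarily small when $\|e_1\|_\infty$ is small. Thus $m\ge M/2$, which proves the second inequality of the theorem. By (20), we also have $m\ge cE'$.

By (19), $\zeta=(\kappa,\mu)$ and $z=(u,-\dot x)$ form a $C(t^s+E^2)$-solution on $(0,t)$, with data $P=0$ and the positive definite matrix
$$G=\begin{pmatrix}\mathrm{Id}&-\mathbf B^*\\-\mathbf B&\mathbf B\mathbf B^*+\gamma^2\mathrm{Id}\end{pmatrix},\qquad\mathbf B=(b_1,\dots,b_4).$$
By Lemma 2.1, the component with $\nu_j(0+)=m$ satisfies $\nu_j\ge m/2$ on $(0,cm^{1/s})$. There $\hat u_j\ge\gamma m/4$, by (19). The constants here and in $m\ge cE'$ do not depend on $c_0$. So we can fix $c_0$ first and then take $\|e_1\|_\infty$ small, and (22) follows for $k+1$.

The third inequality of the theorem follows from (22). Finally, for $k=1$ we have $|\hat u^1|\equiv E$. Then (21) gives $E^2\le CM^{1+\varrho}$, and $M\le2E'$ yields the first inequality. □
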